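# Multiset Ordering Without Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiset ordering the rows of a matrix can be combined with any method of breaking column symmetry. We ask how much row symmetry can be broken by constraints on pairs of rows that have this property. Among total preorders, multiset ordering cannot be strengthened. With three or more values, however, there is a stronger non-transitive constraint, on which generalised arc-consistency takes linear time. Posted on suitable pairs of rows, it is optimal in two senses.

First, consider matrices with $r$ sufficiently long rows, no two of which can be exchanged by permuting columns. The best worst case achievable with $b\le\frac12r\log_2r$ constraints is $r!/2^b$ solutions per symmetry class, up to a factor $2^{O(r)}$. Second, consider a fixed number $r$ of rows that all have the same fixed proportions of values. As the rows grow, the least fraction of matrices that must be kept tends to $2^{-f(r)}$. Here $f(r)$ is the largest number of arcs in a digraph contained in every tournament on $r$ vertices.

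## 1 Introduction

Symmetry breaking constraints that are sound separately can be unsound together [Flener et al., 2002; Katsirelos et al., 2010]. The multiset ordering constraint of Frisch et al. [2003; 2009] avoids this danger. It ignores the positions of values within a row, so a modeller who orders the rows by multisets may treat the columns in any way.

This freedom has a price. In a Latin square or a frequency permutation array, all rows hold the same multiset, and multiset ordering removes nothing. Frisch et al. meet this difficulty in their sports scheduling model. Must the price be paid? More generally, what is the most that constraints on pairs of rows can do while remaining compatible with every column method?

In this paper, we answer this question by giving up transitivity. A comparison between adjacent rows need not be an ordering, since every tournament has a Hamiltonian path. We define such a comparison and give a propagator for it. We then show that, for long rows, no compatible system of pairwise constraints does better than this comparison posted on suitably chosen pairs.

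Earlier work bounds the symmetry left by lex ordering rows and columns [Katsirelos et al., 2010; Huang and Lee, 2019], and identifies a complexity barrier to breaking all symmetry [Anders et al., 2024]. We know of no earlier optimality result for constraints compatible with every column method.

## 2 Formal Background

Matrices have $r\ge2$ rows $x_1,\dots,x_r$, each of length $n$, with values in $D=\{0,\dots,d-1\}$, where $d\ge2$. Logarithms are to base 2. The vector $occ(x)$ lists the numbers of occurrences of the values in $x$, from the largest value down. We write $x\le_m y$ iff $occ(x)\le_{lex}occ(y)$, and define $<_m$ and $=_m$ accordingly.

The *table* $tab(x,y)$ is the $d\times d$ array whose entry $(a,a')$ counts the positions at which $x$ has $a$ and $y$ has $a'$. Two pairs of rows have the same table iff they differ by a column permutation. Rows $x$ and $y$ are *tied* iff their table is symmetric, that is, iff a column permutation exchanges them. A matrix is *tie-free* iff no two of its rows are tied.

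A *class* is an orbit of matrices under row and column permutations. A *column orbit* is an orbit under column permutations alone. A *column method* is a set of matrices that meets every column orbit. It is *complete* iff it meets each exactly once. We identify a system of constraints with the set $S$ of matrices it accepts. It is *universal* iff $S\cap C$ meets every class for every column method $C$.

A *pairwise scheme* posts an arbitrary constraint on each of some pairs of rows. Different pairs may carry different constraints. Its *size* is the number of pairs constrained.

A *pattern* $H$ is an oriented graph on $\{1,\dots,r\}$, and $|H|$ is its number of arcs. For a tournament $T$ on $r$ vertices, $emb(H,T)$ counts the bijections that map arcs of $H$ to arcs of $T$. The pattern is *unavoidable* iff $emb(H,T)\ge1$ for all such $T$. The directed path is unavoidable [Rédei, 1934]. We write $f(r)$ for the maximum number of arcs in an unavoidable pattern. Linial, Saks and Sós [1983] proved that $f(r)\ge r\log r-O(r\log\log r)$.

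## 3 Compatible constraints

### 3.1 Orderings

The *core* of $S$ is the union of the column orbits contained in $S$.

**Lemma 1** *$S$ is universal iff its core accepts some row permutation of every matrix.*

**Proof:** ($\Leftarrow$) Every class then includes a whole column orbit inside $S$, and every column method meets this orbit.

($\Rightarrow$) Suppose a class misses the core. From each of its column orbits, choose a matrix outside $S$. Extend these choices to a column method $C$. Then $S\cap C$ misses the class. QED.

The core of a pairwise scheme is again a pairwise scheme. It allows a table on rows $i,j$ iff the original constraint allows every pair of vectors with that table.

The *residue* of a class is the number of its column orbits that lie in the core. Every column method leaves at least this many solutions in the class. If $S$ equals its core, a complete method leaves exactly this many.

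**Theorem 1** *Let $\preceq$ be a total preorder on $D^n$. The scheme $x_1\preceq\dots\preceq x_r$ is universal iff $x\preceq y$ whenever $x=_my$.*

**Proof:** ($\Leftarrow$) The preorder depends only on multisets. The scheme therefore equals its core, and we can sort the rows.

($\Rightarrow$) Let $y=\tau x$ for a column permutation $\tau$. Apply Lemma 1 to a matrix that has $x$ and $y$ among its rows. By transitivity, and exchanging the names $x$ and $y$ if necessary, $\pi x\preceq\pi y$ for every column permutation $\pi$. Taking powers of $\tau$ gives $x\preceq\tau x\preceq\tau^2x\preceq\dots\preceq x$. Hence $x$ and $y$ are equivalent. QED.

Multiset ordering already separates any two different multisets, so no universal total preorder is strictly stronger.

### 3.2 Paired ordering

Let $pairs(x,y)$ be the vector whose $k$th entry is $d\cdot x[k]+y[k]$. We define the *paired ordering* constraint by
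$$x\le_py\quad\text{iff}\quad x<_my,\ \text{ or }\ x=_my\ \text{ and }\ pairs(x,y)\le_m pairs(y,x).$$
The tie-break sorts the columns of a two-row matrix under both row orders and compares the results. It is thus a two-row analogue of the canonicity test of Katsirelos et al. [2010].

Whether $x\le_py$ depends only on $tab(x,y)$. At least one of $x\le_py$ and $y\le_px$ holds, and both hold iff the rows are tied. With two values, rows with equal multisets are tied, so $\le_p$ is just $\le_m$. With three values, it is not transitive:
$$\langle0,1,2\rangle<_p\langle1,2,0\rangle<_p\langle2,0,1\rangle<_p\langle0,1,2\rangle .$$
Each comparison here is between the multisets $\{1,5,6\}$ and $\{2,3,7\}$.

Given a pattern $H$, the scheme $S_H$ posts $x_i\le_px_j$ for every arc $i\to j$.

**Theorem 2** *If $H$ is unavoidable, $S_H$ is universal. In particular, $x_1\le_p\dots\le_px_r$ is universal. For $d,n\ge3$, it is strictly stronger than multiset ordering the rows.*

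**Proof:** Given a matrix, direct each pair of rows according to $\le_p$, breaking ties arbitrarily. An embedding of $H$ in this tournament is an accepted row order. As $S_H$ equals its core, Lemma 1 applies.

Clearly $x\le_py$ implies $x\le_my$. For strictness, take the row $\langle1,2,0\rangle$ followed by copies of $\langle0,1,2\rangle$, all padded with zeroes. QED.

## 4 GAC algorithm for paired ordering

A constraint is generalised arc-consistent (GAC) iff every value in every domain has a support, that is, extends to a solution of the constraint. In this section, $x$ and $y$ are disjoint vectors of $n$ distinct variables. We use the result of Frisch et al. [2003; 2009] that GAC on $x\le_my$ takes $O(n+d)$ time when bounds can be read and changed in constant time.

### 4.1 Background

Let $\ell$ be the vector of minimum values of $x$, and $u$ the vector of maximum values of $y$. We write $\ell_{k=v}$ for $\ell$ with its $k$th entry replaced by $v$. The support test of Frisch et al. carries over, although transitivity does not.

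**Lemma 2** *A value $v$ of $x[k]$ has support iff $\ell_{k=v}\le_pu$. A value $v$ of $y[k]$ has support iff $\ell\le_pu_{k=v}$.*

**Proof:** ($\Leftarrow$) The vectors shown are a support.

($\Rightarrow$) Let $(x',y')$ support $x[k]=v$. Then $\ell_{k=v}\le_mx'\le_my'\le_mu$. Unless $(x',y')=(\ell_{k=v},u)$, the first or last inequality is strict, so $\ell_{k=v}<_mu$. In either case $\ell_{k=v}\le_pu$. The argument for $y[k]$ is dual. QED.

### 4.2 A worked example

Consider $x=\langle\{1\},\{1,2\},\{0\}\rangle$ and $y=\langle\{0\},\{1\},\{1,2\}\rangle$. The constraint $x\le_my$ is GAC. We have $\ell=\langle1,1,0\rangle$ and $u=\langle0,1,2\rangle$, so two values make the multisets equal and need a further test.

Raising $x[2]$ to 2 requires $\langle1,2,0\rangle\le_p\langle0,1,2\rangle$. This is false, so we prune the value. Lowering $y[3]$ to 1 gives the tied rows $\langle1,1,0\rangle$ and $\langle0,1,1\rangle$, so this value stays.

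### 4.3 Algorithm details

**A.** Enforce GAC on $x\le_my$, failing if it is unsatisfiable.

**B.** If $\ell=_mu$, all variables are now fixed. Fail unless $\ell\le_pu$, and stop.

**C.** Stop unless the multiset of $u$ is obtained from that of $\ell$ by replacing one value $\beta$ with a larger value $\alpha$.

**D.** Find the five most significant non-zero entries of $\Delta=occ(pairs(\ell,u))-occ(pairs(u,\ell))$, or all of them if there are fewer.

**E.** For each $k$ with $\ell[k]=\beta$ and $\max(x[k])=\alpha$, prune $\alpha$ unless $\ell_{k=\alpha}\le_pu$. For each $k$ with $u[k]=\alpha$ and $\min(y[k])=\beta$, prune $\beta$ unless $\ell\le_pu_{k=\beta}$.

### 4.4 Theoretical properties

**Theorem 3** *For disjoint vectors of distinct variables, the algorithm enforces GAC on $x\le_py$, or detects failure, in $O(n+d)$ time.*

**Proof:** If step A succeeds, it leaves $\ell$ and $u$ unchanged. If $\ell=_mu$, then $(\ell,u)$ is the only solution of $x\le_my$, which justifies step B.

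Otherwise $\ell<_mu$. By Lemma 2, a remaining value can lack support only if substituting it makes the two multisets equal. Steps C and E identify exactly these values. Each is a bound of its domain, since a value beyond it would have been pruned in step A. We remove only values that belong to no solution, so one pass is enough.

Step D takes $O(n+d)$ time by radix sorting the $2n$ pairs. A test in step E changes at most four entries of $\Delta$. It succeeds iff the changed vector is zero or its most significant non-zero entry is negative. If step D discarded any entries, one of the five retained is unchanged, so nothing less significant can affect the answer. Each test therefore takes constant time. QED.

## 5 How much symmetry is broken?

We now compare the schemes $S_H$ with all universal pairwise schemes, first in the worst case and then on average. Our lower bounds use only matrices whose rows have equal multisets.

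### 5.1 Reduction to tournaments

Let $c$ be a non-symmetric table. A matrix *realises* a tournament $T$ with $c$ iff $tab(x_i,x_j)=c$ for every arc $i\to j$ of $T$. Given a pairwise scheme, let $H_c$ have the arc $i\to j$ iff the core forbids $tab(x_i,x_j)=c^\top$.

**Lemma 3** *Suppose that the scheme is universal and that every tournament on $r$ vertices can be realised with $c$. Then $H_c$ is an unavoidable pattern with no more arcs than the size of the scheme. The core accepts exactly $emb(H_c,T)$ row orders of any matrix that realises $T$ with $c$.*

**Proof:** Put row $\sigma(i)$ in position $i$. Every table is $c$ or $c^\top$, so the core accepts iff $\sigma(i)\to\sigma(j)$ in $T$ for every arc $i\to j$ of $H_c$. By Lemma 1, such a $\sigma$ exists for every $T$. Thus $H_c$ has no pair of opposite arcs and is unavoidable. Unconstrained pairs contribute no arcs. QED.

### 5.2 The worst case

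Ties must be limited in any worst case guarantee. If all pairs of rows have the same symmetric table, the core of a universal pairwise scheme accepts every row order. We therefore consider tie-free matrices.

The next lemma is in the spirit of the realisation of tournaments by voters [McGarvey, 1953].

**Lemma 4** *Let $d,r\ge3$ and let $n$ be sufficiently large in terms of $d$ and $r$. There is a non-symmetric table $c$ such that every tournament is realised with $c$ by a matrix whose $r!$ row orders lie in different column orbits.*

**Proof:** Define $\chi,\psi$ on $D$ by $\chi(1)=\psi(2)=1$ and $\chi(0)=\psi(0)=-1$, with all other values zero. Given $T$, include each column $v\in D^r$ with multiplicity
$$\mu(v)=M+\sum_{i\to j}\big(\chi(v_i)\psi(v_j)-\psi(v_i)\chi(v_j)\big)+\sum_{i<j,\ k\notin\{i,j\}}w_{ijk}\,\chi(v_i)\chi(v_j)\psi(v_k).$$
The $w_{ijk}$ are fixed distinct positive integers, and the integer $M$ is large enough to make $\mu$ non-negative for every $T$.

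Both $\chi$ and $\psi$ sum to zero. Summing over the columns with given $v_i$ and $v_j$ therefore cancels every product that involves another row. For $i\to j$, the table is
$$c(a,a')=d^{r-2}\big(M+\chi(a)\psi(a')-\psi(a)\chi(a')\big).$$
This does not depend on $T$, and $c(1,2)\ne c(2,1)$.

The functions $1,\chi,\psi$ are linearly independent, and so are their products over the $r$ coordinates. A row permutation that preserves $\mu$ must therefore preserve the coefficients $w_{ijk}$. As these are distinct, it fixes every $k$. Hence different row orders lie in different column orbits.

This gives $n=Md^r$. For larger $n$, add all-zero columns. QED.

Define
$$W(r,b)=\min_{H\text{ unavoidable},\ |H|\le b}\ \max_T\ emb(H,T).$$

**Theorem 4** *Let $d,r\ge3$ and let $n$ be sufficiently large. Among universal pairwise schemes of size at most $b$, the least possible maximum residue on tie-free classes is exactly $W(r,b)$. It is attained by a scheme $S_H$, whose residue on tie-free classes is at most $W(r,b)$ for every $n$.*

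**Proof:** On a tie-free matrix, $\le_p$ defines a tournament $T$, and $S_H$ accepts $emb(H,T)$ row orders. With Theorem 2, this gives the upper bound.

Conversely, take any universal scheme of size at most $b$, and take $c$ from Lemma 4. By Lemma 3, $emb(H_c,T)\ge W(r,b)$ for some $T$. The matrix that Lemma 4 provides for $T$ is tie-free, and its class has residue $emb(H_c,T)$. QED.

We thus need a pattern that occurs in every tournament, but not too often in any. The maximum number of copies of a given pattern has been studied since Szele [1943]; see Yuster [2015]. Zhao and Zhou [2020] characterise the digraphs whose number of copies is the same in all large tournaments of a given order. These are forests, so they have too few arcs for our purpose.

We use the comparisons made by quicksort with balanced pivots. Up to a factor $2^{O(r)}$, each constraint then halves the number of row orders of every tie-free matrix.

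**Theorem 5** *For $0\le b\le\frac12r\log r$,*
$$\frac{r!}{2^b}\ \le\ W(r,b)\ \le\ \frac{(40r)^r}{2^b}\ \le\ 109^r\,\frac{r!}{2^b}.$$
*For every $b\ge0$, we have $W(r,b)\ge3^{\lfloor r/3\rfloor}$.*

**Proof:** A uniformly random tournament has $r!/2^{|H|}$ embeddings of $H$ in expectation, which gives the first lower bound. For the other, arrange $\lfloor r/3\rfloor$ cyclic triangles and any remaining vertices in a transitive order. Rotating the triangles turns one embedding into $3^{\lfloor r/3\rfloor}$.

For the upper bound, let $B_1$ be a single vertex. Form $B_j$ from two copies $L$ and $R$ of $B_{j-1}$ and a new root, with arcs from all of $L$ to the root and from the root to all of $R$. Then $B_j$ has $s_j=2^j-1$ vertices and at most $(j-1)s_j$ arcs.

We claim that every tournament on at least $4^{j-1}$ vertices contains $B_j$. Any $2k$ vertices include one that beats at least $k$ of the others. So at most $2k-1$ vertices have out-degree below $k$, and the same holds for in-degree. A tournament on at least $4k$ vertices therefore has a vertex with both degrees at least $k$. Take $k=4^{j-2}$, use this vertex as the root, and apply induction to its two neighbourhoods.

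Put $h=1+\lfloor b/r\rfloor$ and $q=2^{h-1}$. Then $2^{b/r}/2<q\le\sqrt r$. We build $H$ as a disjoint union. While $N\ge1$ vertices are uncovered, add $B_j$ for the largest $j\le h$ with $4^{j-1}\le N$. By the claim, these components can be embedded one after another in any tournament. Thus $H$ is unavoidable, and $|H|\le(h-1)r\le b$.

There are at most $r/q$ copies of $B_h$. For $j<h$, copies of $B_j$ are added only when fewer than $4^j$ vertices remain, so there are at most $4^j/s_j\le2^{j+1}$ of them. Hence $H$ has at most $r/q+4q\le5r/q$ components.

We now count embeddings in an arbitrary $T$. There are at most $(5r/q)^r$ ways to assign the vertices of $T$ to components. Once the image set of a subtree $B_j$ is known, there are at most $s_j$ choices for the image of its root. This choice determines the image sets of $L$ and $R$. The subtrees $B_j$ of a given height are disjoint, so there are at most $r/s_j$ of them. The logarithm of the number of choices of roots is therefore at most
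$$r\sum_{j\ge2}\frac{\log s_j}{s_j}\le\frac{4r}3\sum_{j\ge2}\frac j{2^j}=2r.$$
Hence $emb(H,T)\le(20r/q)^r\le(40r)^r/2^b$. Finally, $r^r\le e^rr!$ and $40e<109$. QED.

The largest budget gives residue at most $(40\sqrt r)^r=(r!)^{1/2+o(1)}$. By comparison, for long rows, any universal scheme on adjacent rows has a tie-free class of residue at least $r!/2^{r-1}$, and multiset ordering has one of residue $r!$.

The construction also tolerates ties. Suppose each row is tied with at most $t$ others. Then the root of a subtree $B_j$ leaves at most $\min(t,s_j)$ rows free to go on either side. As $\sum_j\min(1,t/s_j)\le\log(t+1)+2$, the upper bound grows by a factor of at most $(4t+4)^r$.

### 5.3 The average case

Fix $r$ and positive rationals $p_0,\dots,p_{d-1}$ with sum 1. Let $n$ tend to infinity through values for which every $np_a$ is an integer. Let $\Omega_n$ be the set of matrices in which every row has $np_a$ occurrences of each value $a$. Multiset ordering accepts all of $\Omega_n$.

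Let $\nu$ be the distribution of the table of two rows of a uniform member of $\Omega_n$. It is invariant under transposition. A table with these margins is *$K$-typical* iff $|c(a,a')-np_ap_{a'}|\le K\sqrt n$ for all $a,a'$. Each entry is hypergeometric with variance at most $n$. By Chebyshev's inequality, the other tables have total probability at most $d^2/K^2$.

**Lemma 5** *For fixed $K$, uniformly over $K$-typical tables $c_{ij}$,*
$$\Pr\big[tab(x_i,x_j)=c_{ij}\text{ for all }i<j\big]=(1+o(1))\prod_{i<j}\nu(c_{ij}),$$
*and $\nu(c_{ij})=\Theta(n^{-(d-1)^2/2})$. In particular, for large $n$, every choice of $K$-typical tables occurs.*

**Proof:** We use the lattice local limit theorem [Bhattacharya and Ranga Rao, 1976, §22]. Let $Z$ be the sum of $n$ independent copies of a bounded random vector $\phi\in\mathbb Z^L$, the differences of whose possible values generate $\mathbb Z^L$. The theorem states that
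$$n^{L/2}\Pr[Z=z]-g\big((z-n\mathbb E\phi)/\sqrt n\big)\to0$$
uniformly in $z$, where $g$ is the centred Gaussian density with the covariance of $\phi$.

Draw all matrix entries independently with probabilities $p_a$. Conditioned on lying in $\Omega_n$, the matrix is uniform. For a column $v$, let $\phi$ list the indicators $[v_i=a]$ and $[v_i=a,\,v_j=a']$, for $i<j$ and $a,a'\ge1$. The zero column gives $\phi=0$, and the columns with one or two non-zero entries generate the lattice. So the theorem applies.

Put $\xi_{ia}=[v_i=a]-p_a$. A triangular linear map of determinant 1 takes $\phi-\mathbb E\phi$ to the coordinates $\xi_{ia}$ and $\xi_{ia}\xi_{ja'}$. Coordinates indexed by different sets of rows are uncorrelated. In these coordinates, $g$ therefore factors into a density $g_1$ for each row and a density $g_2$ for each pair.

The event that the matrix lies in $\Omega_n$ and has the given tables specifies one value of $Z$. There, the scaled row coordinates are zero, and the scaled coordinates of the pair $i,j$ are
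$$z_{ij}=\Big(\big(c_{ij}(a,a')-np_ap_{a'}\big)/\sqrt n\Big)_{a,a'\ge1}.$$
These are bounded, so the densities are bounded away from zero. The same theorem, applied to each row, gives $\Pr[\Omega_n]=(1+o(1))\big(n^{-(d-1)/2}g_1(0)\big)^r$. Dividing, the required probability is
$$(1+o(1))\prod_{i<j}n^{-(d-1)^2/2}g_2(z_{ij}).$$
The case $r=2$ shows that each factor is $(1+o(1))\nu(c_{ij})$. QED.

**Theorem 6** *For fixed $r$, as $n\to\infty$, the least fraction of $\Omega_n$ accepted by a universal pairwise scheme tends to 1 if $d=2$, and to $2^{-f(r)}$ if $d\ge3$. For $d\ge3$, the fraction accepted by $S_H$ tends to $2^{-|H|}$. Hence a largest unavoidable pattern attains the limit.*

**Proof:** Fix $K>d$, and let $\nu_K$ be $\nu$ conditioned on being $K$-typical. Take $n$ large enough for every choice of typical tables to occur.

For the lower bound, we may replace the scheme by its core. If $c$ is typical and symmetric, some matrix has table $c$ on every pair. By Lemma 1, every pair must allow $c$. With two values, every table with equal margins is symmetric.

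If $c$ is typical and non-symmetric, Lemma 3 applies, so $|H_c|\le f(r)$. Let $q_{ij}$ be the $\nu_K$-probability that $c$ is non-symmetric and $H_c$ has an arc between $i$ and $j$. Then $\sum_{i<j}q_{ij}\le f(r)$. Such an arc means that exactly one of $c$ and $c^\top$ is forbidden. As $\nu_K$ is invariant under transposition, the pair $i,j$ forbids tables of total probability $q_{ij}/2$.

By Lemma 5, the accepted fraction is at least
$$(1-o(1))\,(1-d^2/K^2)^{\binom r2}\prod_{i<j}(1-q_{ij}/2),$$
where the $o(1)$ does not depend on the scheme. For $d=2$, the product is 1. In general, convexity gives $1-q/2\ge2^{-q}$ on $[0,1]$, so the product is at least $2^{-f(r)}$. Now let $n\to\infty$ and then $K\to\infty$.

For $S_H$, let $d\ge3$. A symmetric table with given margins is determined by its $d(d-1)/2$ entries above the diagonal. There are thus $O(n^{d(d-1)/4})$ typical symmetric tables. By Lemma 5, their total probability is $O(n^{-(d-1)(d-2)/4})=o(1)$. For any other table, exactly one of it and its transpose satisfies $\le_p$. Each arc therefore accepts a set of $\nu_K$-probability $\frac12+o(1)$.

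By Lemma 5, the accepted fraction is $2^{-|H|}+o(1)+O(r^2d^2/K^2)$. Letting $K\to\infty$ and applying Theorem 2 completes the proof. QED.

For $d\ge3$, the limiting expected number of surviving row orders is thus $r!/2^{f(r)}$. By the bound of Linial, Saks and Sós, this is $2^{O(r\log\log r)}$.

For example, each of the four tournaments on four vertices contains the path $1\to2\to3\to4$ together with the arc $1\to4$. As $2^5>4!$, we have $f(4)=4$. Four paired ordering constraints therefore leave, in the limit, an average of 1.5 of the 24 row orders. No universal pairwise scheme leaves fewer.

## 6 Alternative approaches

Lex ordering breaks all row symmetry with $r-1$ pairwise constraints, but by Theorem 1 it is not universal for $n\ge2$. Theorems 4 and 5 measure the cost of universality. With at least three values and long rows, reducing the worst tie-free residue to $(r!)^{1-\varepsilon}$ requires at least $\varepsilon\log r!$ pairwise constraints.

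Another approach is to constrain three rows at a time. We can post
$$pairs(x_1,x_i)\le_m pairs(x_1,x_{i+1})\qquad(2\le i<r).$$
These constraints are invariant under column permutations, and sorting satisfies them for any choice of first row. They are therefore universal. By Lemma 5, the tables $tab(x_1,x_i)$ are distinct with probability tending to 1 on $\Omega_n$. The expected number of surviving row orders thus tends to $r$, even with two values.

Their worst case is poor, however. In a matrix from Lemma 4, a first row of out-degree $k$ permits $k!(r-1-k)!$ orders of the other rows. At least $r!/2^{r-1}$ orders survive in total, which for large $r$ is far more than Theorem 5 leaves.

## 7 Conclusions

Multiset ordering is as strong as a universal total preorder can be. With two values, and in the limit of Theorem 6, no universal pairwise scheme improves on it. With three or more values, paired ordering is stronger and has the same propagation complexity. For long rows, suitable patterns of paired ordering constraints are optimal among universal pairwise schemes, both on average over $\Omega_n$ and in the worst case over tie-free matrices.

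Two matters remain open. We have estimated $W(r,b)$ to within $2^{O(r)}$ only for $b\le\frac12r\log r$. With no limit on $b$, we know only that it lies between $3^{\lfloor r/3\rfloor}$ and $(40\sqrt r)^r$. We have also not run experiments. The constants in Theorem 5 are large, so the path and other small patterns are the natural ones to test first.

## References

M. Anders, S. Brenner and G. Rattan. The complexity of symmetry breaking beyond lex-leader. In *Proc. of CP-2024*, 2024. arXiv:2407.04419.

R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

P. Flener, A. Frisch, B. Hnich, Z. Kiziltan, I. Miguel, J. Pearson and T. Walsh. Breaking row and column symmetries in matrix models. In *Proc. of CP-2002*, 2002.

A. Frisch, B. Hnich, Z. Kiziltan, I. Miguel and T. Walsh. Multiset ordering constraints. In *Proc. of IJCAI-2003*, 2003. arXiv:0905.3769.

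A. Frisch, B. Hnich, Z. Kiziltan, I. Miguel and T. Walsh. Filtering algorithms for the multiset ordering constraint. *Artificial Intelligence*, 173, 2009. arXiv:0903.0460.

X. Huang and J. Lee. DoubleLex revisited and beyond. In *Proc. of IJCAI-2019*, 2019.

G. Katsirelos, N. Narodytska and T. Walsh. On the complexity and completeness of static constraints for breaking row and column symmetry. In *Proc. of CP-2010*, 2010. arXiv:1007.0602.

N. Linial, M. Saks and V. T. Sós. Largest digraphs contained in all $n$-tournaments. *Combinatorica*, 3:101–104, 1983.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21, 1953.

L. Rédei. Ein kombinatorischer Satz. *Acta Litt. Sci. Szeged*, 7, 1934.

T. Szele. Kombinatorikai vizsgálatok az irányított teljes gráffal kapcsolatban. *Mat. Fiz. Lapok*, 50, 1943.

R. Yuster. On the maximum number of spanning copies of an orientation in a tournament. arXiv:1511.07784, 2015.

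Y. Zhao and Y. Zhou. Impartial digraphs. *Combinatorica*, 40, 2020.
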